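# A Barrier for Linear Flattenings of 3 × m × n Tensors via Stable Bundles on the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strassen–Ottaviani flattening reveals the rank of a generic low-rank $3\times m\times n$ tensor, $m\le n$, up to about $3m/2$. This paper studies how far that range can be extended. For $m\le n<2m$, it is shown that no linear flattening, of any size, reveals a rank above $m+m^2/(3m-n)+8$. For a fixed aspect ratio strictly between 1 and 2, this is asymptotically a constant factor below the generic rank. If $n/m=2d/(d+1)$ for a positive integer $d$ and $m\ge d+3$, an explicit flattening attains the integer part of the bound up to the additive constant 8. These ratios include 4:3, 3:2, and 16:9. For any limiting ratio $t\in[1,2)$, the optimal range is $(\Phi(t)+o(1))m$. We determine $\Phi$ within a factor $40/39$ everywhere, and exactly outside an explicit union of intervals of total length at most $5/12$. Its graph has a plateau for every exceptional bundle of slope at least 3 on the projective plane.

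**Key words.** tensor rank, Strassen–Ottaviani flattening, Young flattening, barrier, exceptional bundle

**MSC codes.** 15A69, 14N07, 14J60

## 1. Introduction

A color image with $m\times n$ pixels is a tensor $\mathcal T$ with three $m\times n$ slices $X_1,X_2,X_3$. Tensor rank is hard to compute, so low-rank models usually pass to a matrix that depends linearly on $\mathcal T$. He, Hu, and Huang [12] based a completion method on the Strassen–Ottaviani flattening [18, 20]

$$\begin{bmatrix}0&X_3&-X_2\\-X_3&0&X_1\\X_2&-X_1&0\end{bmatrix}.\tag{1.1}$$

Their motivation is [12, Theorem 3.2]: for $m\le n$ and $r$ below about $3m/2$, this matrix has rank $2r$ at a generic tensor of rank $r$. It can therefore detect ranks beyond the limit $n$ of the mode flattenings. However, this advantage disappears when $n\ge3m/2$, and most images are not square. We ask how much a different flattening can gain.

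A *linear flattening* is any nonzero linear map $L$ from $\mathbb C^{3\times m\times n}$ to a space of matrices. Let $\rho(L)$ be its largest rank at a rank one tensor, and let $\sigma_r$ be the set of tensors of border rank at most $r$. Then $\operatorname{rank}L\le r\rho(L)$ on $\sigma_r$. We say that $L$ *reveals* the rank $r$ if equality holds at a generic point of $\sigma_r$. Let $R(m,n)$ be the largest rank revealed by some $L$. Clearly,

$$R(m,n)\le\Pi(m,n):=\sup_L\max_{\mathcal T}\frac{\operatorname{rank}L(\mathcal T)}{\rho(L)}.$$

The quantity $\Pi$, called the potency in [8], measures the best border rank lower bound available from this method. If $n\ge2m$, a mode flattening already reaches the generic rank [14]. We thus focus on $m\le n<2m$, where a parameter count shows that the generic rank is at least $3mn/(m+n+1)$.

Barriers for linear flattenings have been studied mainly for $n\times n\times n$ tensors. The bound $8n$ of Efremenko, Garg, Oliveira, and Wigderson [5] was lowered to $6n-4$ in [8], and recently to $2n-2+2/(n+1)$ by Lovitz [17]. Kothari, Moitra, and Wein [13] showed that Koszul flattenings approach $m+n$ when there are many slices, and that flattenings of that style cannot pass $m+n$. For three slices, all these bounds are asymptotically above the generic rank. To our knowledge, no barrier a constant factor below the generic rank was known in this format.

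The contributions of this paper are as follows. Throughout the list, $m\le n<2m$.

- We prove that
$$\Pi(m,n)\le m+\frac{m^2}{3m-n}+8\tag{1.2}$$
(Theorem 4.2). The main term is smaller than $3mn/(m+n)$ by $\frac{2m(n-m)(2m-n)}{(m+n)(3m-n)}$.
- If $n/m=2d/(d+1)$ and $m\ge d+3$, then an explicit flattening reveals every rank up to $m+m^2/(3m-n)$ (Corollary 5.2). It is a Young flattening in the sense of Landsberg and Ottaviani [15], who also introduced the use of vector bundles to produce flattenings. For $d=1$ it is (1.1).
- As $m\to\infty$ and $n/m\to t\in[1,2)$, both $R/m$ and $\Pi/m$ tend to the same limit $\Phi(t)$ (Theorem 3.3). Outside a set of length at most $5/12$, we compute $\Phi$ from the Drézet–Le Potier classification of stable sheaves (Theorem 5.5). The flattening (1.1) is asymptotically optimal for $t\le6/5$, and the explicit flattenings are asymptotically within a factor $40/39$ of optimal for every $t\in[1,2)$ (Corollary 5.6).

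Section 2 collects the tools. Section 3 reduces arbitrary flattenings to those with the block form of (1.1). The barrier is proved in section 4 and the constructions are given in section 5. Examples and conclusions follow in sections 6 and 7.

## 2. Preliminaries

### 2.1. Notations

We work over $\mathbb C$, and "generic" means "in a nonempty Zariski open set." The upper bounds apply to real flattenings by complexification. On $\mathbb P^2$, with coordinates $z_1,z_2,z_3$, we write $S_j:=H^0(\mathcal O(j))$.

We will use the fact that the rank of a sum of matrices is the sum of their ranks when their row spaces are independent and their column spaces are independent.

### 2.2. Nets of matrices

A *net* $M$ is a triple of linear maps $M_i:U\to V$. Put $u:=\dim U$, $v:=\dim V$, $M(\mathbf a):=\sum_ia_iM_i$, and $\rho(M):=\max_{\mathbf a}\operatorname{rank}M(\mathbf a)$. The net defines the flattening

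$$L_M(\mathcal T):=\sum_{i=1}^3M_i\otimes X_i:\ U\otimes\mathbb C^n\to V\otimes\mathbb C^m,$$

with $\rho(L_M)=\rho(M)$. The *ratio* of $M$ is $v/u$. We call $M$ *semistable* if $u,v\ge1$ and $\dim\sum_iM_iU'\ge(v/u)\dim U'$ for every subspace $U'\subseteq U$.

**Lemma 2.1.** *Let $M_i:U\to V$ be finitely many linear maps, and let $m,n$ be positive integers with $m\dim\sum_iM_iU'\ge n\dim U'$ for all $U'\subseteq U$. Then for some $q\ge1$, and hence for all its multiples, there are $X_i\in\mathbb C^{qm\times qn}$ such that $\sum_iM_i\otimes X_i$ is injective.*

*Proof.* For $m=n=1$, this is the description of noncommutative rank by shrunk subspaces and by blow-ups [3, 7]. In general, apply that case to the maps $M_i\otimes E$, where $E$ runs over the $m\times n$ matrix units. Indeed, let $Z\subseteq U\otimes\mathbb C^n$, and let $U'$ be minimal with $Z\subseteq U'\otimes\mathbb C^n$. The images of $Z$ span $(\sum_iM_iU')\otimes\mathbb C^m$, whose dimension is at least $\dim Z$. ∎

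Consequently, a net with $u,v\ge1$ is semistable if and only if $L_M(\mathcal T)$ is invertible for some $\mathcal T$ of some size. In particular, transposition preserves semistability.

Part (a) of the next lemma goes back to Flanders [6].

**Lemma 2.2.** *Suppose that $Y(\epsilon)=Y_0+\epsilon Y_1+\epsilon^2Y_2$ has rank at most $\operatorname{rank}Y_0$ for all $\epsilon$.*

*(a) We have $Y_1(\ker Y_0)\subseteq\operatorname{im}Y_0$.*

*(b) If $Y_0\mathbf x=0$, $\mathbf y^{\mathsf T}Y_0=0$, $Y_1\mathbf x=Y_0\mathbf x'$, and $\mathbf y^{\mathsf T}Y_1=\mathbf y'^{\mathsf T}Y_0$, then $\mathbf y^{\mathsf T}Y_2\mathbf x=\mathbf y'^{\mathsf T}Y_0\mathbf x'$.*

*Proof.* The rank is constant near $\epsilon=0$. Hence any $\mathbf x\in\ker Y_0$ extends to a series $\mathbf x+\epsilon\mathbf x_1+\epsilon^2\mathbf x_2+\cdots$ in $\ker Y(\epsilon)$. The first order equation $Y_1\mathbf x=-Y_0\mathbf x_1$ proves (a). The second order equation gives

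$$\mathbf y^{\mathsf T}Y_2\mathbf x=-\mathbf y^{\mathsf T}Y_1\mathbf x_1=-\mathbf y'^{\mathsf T}Y_0\mathbf x_1=\mathbf y'^{\mathsf T}Y_0\mathbf x'.\qquad∎$$

### 2.3. Sheaves on the plane

We refer to [16] for the following background. A sheaf $F$ of positive rank on $\mathbb P^2$ has slope $\mu=c_1/\operatorname{rk}$ and discriminant $\Delta=\mu^2/2-\operatorname{ch}_2/\operatorname{rk}$. The Riemann–Roch formula is

$$\chi(F)=\operatorname{rk}(F)\,(P(\mu)-\Delta),\qquad P(\mu):=\tfrac12(\mu+1)(\mu+2).$$

Stable sheaves are understood to be torsion-free and Gieseker stable. The Harder–Narasimhan (HN) filtration of a torsion-free sheaf can be refined to one with stable factors of the same slopes.

The stable sheaves with $\Delta<1/2$ are the *exceptional bundles*. Such a bundle $E_\alpha$ is determined by its slope $\alpha$. If its rank is $r_\alpha$, its discriminant is $\Delta_\alpha=(1-r_\alpha^{-2})/2$. Line bundles and the cotangent bundle $\Omega$ are exceptional, and between any two exceptional slopes lies a third.

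Let $w_\alpha$ be the smaller root of $w(3-w)=r_\alpha^{-2}$, so that

$$r_\alpha^{-2}<3w_\alpha.\tag{2.1}$$

The intervals $I_\alpha:=(\alpha-w_\alpha,\alpha+w_\alpha)$ are disjoint and cover $\mathbb Q$. On the closure of $I_\alpha$, put $\delta(\mu):=P(-|\mu-\alpha|)-\Delta_\alpha$. Then $1/2\le\delta\le1$, with $\delta(\alpha\pm w_\alpha)=1/2$ and $\delta(\alpha)=1-\Delta_\alpha$.

We will use three published results.

**Theorem 2.3.**

*(a) (Drézet and Le Potier [4, 16].) A nonexceptional stable sheaf satisfies $\Delta\ge\delta(\mu)$. Conversely, every integral Chern character of positive rank with $\Delta\ge\delta(\mu)$ belongs to a stable sheaf. Its moduli space is irreducible, and the generic member is locally free if the rank is at least 2.*

*(b) (Coskun, Huizenga, and Kopper [1, Theorem 1.6], extending [9].) If $F$ is a generic stable bundle of a given Chern character, possibly exceptional, and $E$ is exceptional, then $F\otimes E$ has at most one nonzero cohomology group.*

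*(c) (Coskun, Huizenga, and Woolf [2, Theorems 1.3 and 3.1].) Let $F$ be a generic stable bundle with $\Delta(F)>\delta(\mu(F))$, and put $Q(\mu):=P(\mu+\mu(F))-\Delta(F)$. The larger solution of $Q=1/2$ lies in some $I_\gamma$. Define $\mu^+$ by*

$$\begin{cases}Q(\mu^+)=P(\mu^+-\gamma)-\Delta_\gamma&\text{if }Q(\gamma)>\Delta_\gamma,\\ \mu^+=\gamma&\text{if }Q(\gamma)=\Delta_\gamma,\\ Q(\mu^+)=P(\gamma-\mu^+)-\Delta_\gamma&\text{if }Q(\gamma)<\Delta_\gamma.\end{cases}$$

*Then, for a generic stable bundle $G$ of slope $\mu^+$, discriminant $Q(\mu^+)$, and suitable rank, all cohomology of $G\otimes F$ vanishes.*

The following consequence is standard.

**Lemma 2.4.** *Let $l+2\le k\le2l$ and $\lambda:=l/(k-l)$. A generic map $\mathcal O^k\to\mathcal O(1)^l$ is surjective. Its kernel is a generic stable bundle of slope $-\lambda$ and discriminant $\lambda(\lambda+1)/2$.*

*Proof.* The character $k\operatorname{ch}\mathcal O-l\operatorname{ch}\mathcal O(1)$ has these invariants, and $\Delta\ge1\ge\delta$. Let $F$ be a generic stable bundle with this character. The Euler characteristics of $F(-2)$, $F\otimes\Omega$, and $F(-1)$ are $0$, $-k$, and $-l$. By Theorem 2.3(b), these bundles have cohomology only in degree one. The Beilinson spectral sequence of $F(-1)$ then presents $F$ as the kernel of a surjection $\mathcal O^k\to\mathcal O(1)^l$. Thus the open set of surjections with stable kernel is nonempty and dominates the moduli space. ∎

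## 3. Reduction to nets

In this section, we show that both $R$ and $\Pi$ are governed by the function

$$\Phi(t):=\sup\left\{\frac{\min\{ut,v\}}{\rho(M)}:\ M\text{ is a semistable net}\right\},\qquad t>0.\tag{3.1}$$

A semistable net has $\bigcap_i\ker M_i=0$, so $u\le3\rho(M)$ and $\Phi$ is finite. Moreover, $\Phi(t)$ is nondecreasing and $\Phi(t)/t$ is nonincreasing. Hence $\Phi$ is continuous.

### 3.1. Upper bound

**Lemma 3.1.** *Every net $M$ and every $\mathcal T\in\mathbb C^{3\times m\times n}$ satisfy $\operatorname{rank}L_M(\mathcal T)\le m\Phi(n/m)\rho(M)$.*

*Proof.* Take the HN filtration of $M$ as a quiver representation [19]. It is an increasing chain of pairs $(U_j,V_j)$ from $(0,0)$ to $(U,V)$ with $M_iU_j\subseteq V_j$. The quotient nets $M^j$ have dimensions $(u_j,v_j)$ and increasing ratios, and they are semistable unless $u_jv_j=0$. Since $M(\mathbf a)$ is block triangular, $\sum_j\rho(M^j)\le\rho(M)$.

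Let $p$ be the number of ratios that are at most $n/m$. The map $L_M(\mathcal T)$ sends $U_p\otimes\mathbb C^n$ into $V_p\otimes\mathbb C^m$. Its rank is therefore at most

$$m\dim V_p+n\operatorname{codim}U_p=\sum_j\min\{nu_j,mv_j\}\le m\Phi(n/m)\sum_j\rho(M^j).\qquad∎$$

The next proof expands a flattening at a generic rank one tensor, an idea from [5]. The expansion produces two nets, and the point is that their ranks add up to at most $\rho(L)$.

**Theorem 3.2.** *For all $m,n\ge1$, we have $\Pi(m,n)\le m\Phi(n/m)+8$.*

*Proof.* Let $L$ be a linear flattening and $\rho:=\rho(L)$. We regard its values as bilinear forms $\mathbf y^{\mathsf T}L(\mathcal T)\mathbf x$ on $W\times U$. Choose $(\mathbf b_0,\mathbf c_0)$ generic and set $M(\mathbf a):=L(\mathbf a\otimes\mathbf b_0\otimes\mathbf c_0)$. Then $\rho(M)=\rho$. Also, the block column and the block row formed by the three matrices $L(\mathbf e_i\otimes\mathbf b\otimes\mathbf c)$ attain their largest ranks at $(\mathbf b_0,\mathbf c_0)$.

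Let $U_1:=\bigcap_i\ker M_i$, $W_1:=\bigcap_i\ker M_i^{\mathsf T}$, $\bar U:=U/U_1$, and $\bar W:=W/W_1$. We first show that

$$\dim\bar U+\dim\bar W\le4\rho.\tag{3.2}$$

After changes of bases in $\mathbb C^3$, $U$, and $W$, Lemma 2.2(a) gives

$$M_1=\begin{bmatrix}I_\rho&0\\0&0\end{bmatrix},\qquad M_i=\begin{bmatrix}*&B_i\\C_i&0\end{bmatrix}\quad(i=2,3).$$

Here $\operatorname{rank}B_i+\operatorname{rank}C_i\le\rho$. Since $\dim\bar U\le\rho+\operatorname{rank}B_2+\operatorname{rank}B_3$, and similarly for $\bar W$, (3.2) follows.

Write $\langle\cdot,\cdot\rangle_{\mathbf a}$ for the form induced by $M(\mathbf a)$ on $\bar W\times\bar U$. Apply Lemma 2.2(a) to the block column. For $\mathbf x\in U_1$, it gives unique $f_{\mathbf b}\mathbf x,\ g_{\mathbf c}\mathbf x\in\bar U$ such that, for all $\mathbf a$,

$$L(\mathbf a\otimes\mathbf b\otimes\mathbf c_0)\mathbf x=M(\mathbf a)f_{\mathbf b}\mathbf x,\qquad L(\mathbf a\otimes\mathbf b_0\otimes\mathbf c)\mathbf x=M(\mathbf a)g_{\mathbf c}\mathbf x.$$

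By uniqueness, both expressions are bilinear. The block row gives maps $f'_{\mathbf b},g'_{\mathbf c}:W_1\to\bar W$ in the same way.

Next apply Lemma 2.2(b) to $L(\mathbf a\otimes(\mathbf b_0+\epsilon\mathbf b)\otimes(\mathbf c_0+\epsilon\mathbf c))$. For generic $\mathbf a$, and hence for all $\mathbf a$, we obtain on $W_1\times U_1$

$$\mathbf y^{\mathsf T}L(\mathbf a\otimes\mathbf b\otimes\mathbf c)\mathbf x=\langle f'_{\mathbf b}\mathbf y+g'_{\mathbf c}\mathbf y,\ f_{\mathbf b}\mathbf x+g_{\mathbf c}\mathbf x\rangle_{\mathbf a}.$$

Comparing degrees in $\mathbf b$ and $\mathbf c$ yields

$$\langle f'_{\mathbf b}\mathbf y,f_{\mathbf b}\mathbf x\rangle_{\mathbf a}=0,\tag{3.3}$$

$$\mathbf y^{\mathsf T}L(\mathbf a\otimes\mathbf b\otimes\mathbf c)\mathbf x=\langle g'_{\mathbf c}\mathbf y,f_{\mathbf b}\mathbf x\rangle_{\mathbf a}+\langle f'_{\mathbf b}\mathbf y,g_{\mathbf c}\mathbf x\rangle_{\mathbf a}.\tag{3.4}$$

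Choose $\mathbf b_1$ at which both $f_{\mathbf b}$ and $f'_{\mathbf b}$ have their largest ranks. Let $U_2,W_2$ be the kernels of $f_{\mathbf b_1},f'_{\mathbf b_1}$, and let $\bar U',\bar W'$ be their images. By Lemma 2.2(a), $f_{\mathbf b}U_2\subseteq\bar U'$ and $f'_{\mathbf b}W_2\subseteq\bar W'$ for every $\mathbf b$.

Let $M'$ and $M''$ be the restrictions of $M$ to $\bar W\times\bar U'$ and to $\bar W'\times\bar U$. By (3.3), $M$ vanishes on $\bar W'\times\bar U'$, so

$$\rho(M')+\rho(M'')\le\rho.$$

By (3.4), the restriction of $L(\mathcal T)$ to $W_2\times U_2$ is the sum of a pullback of $\sum_iM'_i\otimes X_i^{\mathsf T}$ and a pullback of $\sum_iM''_i\otimes X_i$. Lemma 3.1, applied to the transpose of $M'$ and to $M''$, bounds its rank by $m\Phi(n/m)\rho$. Finally, $\operatorname{codim}U_2+\operatorname{codim}W_2\le2(\dim\bar U+\dim\bar W)\le8\rho$. ∎

### 3.2. Asymptotic attainment

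**Theorem 3.3.** *If $m\to\infty$ and $n/m\to t>0$, then $R(m,n)/m$ and $\Pi(m,n)/m$ both tend to $\Phi(t)$.*

*Proof.* Fix a semistable net and let $x:=u/\rho$ and $y:=v/\rho$. By Theorem 3.2 and the continuity of $\Phi$, it suffices to prove $\liminf R/m\ge\min\{xt,y\}$.

Regard nets as families of bilinear forms on $W\times U$, where $W=V^*$. Call a nonzero net $M$ *good* if

$$\frac{\operatorname{codim}U'}{x}+\frac{\operatorname{codim}W'}{y}\ge\rho(M)$$

whenever $M$ vanishes on $W'\times U'$. The given net is good by semistability. From now on, let $M$ be a good net for which $\rho:=\rho(M)$ is least. We claim that

$$\rho-\rho(M|_{U'})\le\operatorname{codim}U'/x\quad\text{for all }U'\subseteq U.\tag{3.5}$$

If (3.5) fails for $U'$, then $M|_{U'}$ satisfies all the inequalities defining goodness, and does so strictly. A zero net cannot do this, so $M|_{U'}$ is good. Its rank is less than $\rho$, a contradiction. The symmetric claim holds for $W$ and $y$.

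Put $D:=\binom{\rho+2}{2}$ and take $p$ generic points $\mathbf a_1,\dots,\mathbf a_p$. No nonzero form of degree at most $\rho$ vanishes at $D$ of them. Hence, for each $U'$, the matrix $M(\mathbf a_j)|_{U'}$ has rank $\rho(M|_{U'})$ for all but at most $D$ indices $j$.

Let $A_j\subseteq U^*$ be the row space of $M(\mathbf a_j)$. For $Z=(U')^\perp$, we have $\dim(A_j\cap Z)=\rho-\operatorname{rank}M(\mathbf a_j)|_{U'}$. So (3.5) gives

$$\sum_j\dim(A_j\cap Z)\le n_0\dim Z\quad\text{for all }Z\subseteq U^*,\qquad n_0:=\lceil p/x\rceil+D.$$

Consider the maps $\bigoplus_jA_j\to U^*\otimes\mathbb C^{n_0}$ that send $(\xi_1,\dots,\xi_p)$ to $\xi_j\otimes\mathbf e_i$. A subspace whose components span $Z$ lies in $\bigoplus_j(A_j\cap Z)$, and its images span $Z\otimes\mathbb C^{n_0}$. Thus Lemma 2.1 applies with $m=n=1$. It gives $q$ and vectors $\mathbf c_{jh}\in\mathbb C^{qn_0}$, $1\le h\le q$, such that the spaces $A_j\otimes\mathbf c_{jh}$ are independent.

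The column spaces likewise give vectors $\mathbf b_{jh}\in\mathbb C^{qm_0}$ with $m_0:=\lceil p/y\rceil+D$, and we may use the same $q$. Then $L_M$ has rank $pq\rho$ at $\sum_{j,h}\mathbf a_j\otimes\mathbf b_{jh}\otimes\mathbf c_{jh}$. Placing copies of this tensor along the diagonal of the slices and using semicontinuity, we obtain

$$R(m,n)\ge pq\left\lfloor\min\left\{\frac m{qm_0},\frac n{qn_0}\right\}\right\rfloor.$$

Let $m\to\infty$ and then $p\to\infty$. ∎

## 4. The barrier

### 4.1. Formulation

For $s\in[1,2)$, put $\lambda:=1/(2-s)$ and

$$Q_s(\mu):=P(\mu)-\lambda(\mu+2)=\frac12(\mu+2)\left(\mu-\frac{s}{2-s}\right).$$

Call a stable sheaf *$s$-admissible* if $\mu\ge0$ and $\Delta\le Q_s(\mu)$. Line bundles of large degree are admissible. Let $\nu(s)$ be the infimum of the slopes of $s$-admissible sheaves. Then $\nu$ is nondecreasing. Since stable sheaves have $\Delta\ge0$,

$$\nu(s)\ge\frac s{2-s}=2\lambda-1.\tag{4.1}$$

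Define

$$\varphi(s):=\frac{s(\nu(s)+2)}{\nu(s)+s},\qquad\Psi(t):=\sup_{s\in\mathbb Q\cap[1,t]}\varphi(s).\tag{4.2}$$

Note that $s(\mu+2)/(\mu+s)$ increases with $s$ and decreases with $\mu$.

We now attach a bundle to a generic $\mathcal T\in\mathbb C^{3\times m\times n}$, where $n/m=s$ and $2m-n\ge2$. Let $Z$ be the kernel of the surjection $S_1\otimes\mathbb C^m\to\mathbb C^n$ given by $z_i\otimes\mathbf b\mapsto X_i^{\mathsf T}\mathbf b$. It is a generic subspace of dimension $3m-n$. By Lemma 2.4, there is an exact sequence

$$0\to K\to Z\otimes\mathcal O\to\mathcal O(1)^m\to0,\tag{4.3}$$

where $K$ is a generic stable bundle of slope $-\lambda$. From (4.3),

$$H^0(K)=H^2(K(-1))=0,\qquad H^1(K(-1))=\mathbb C^m,\qquad H^1(K)=\mathbb C^n,$$

and multiplication by $z_i$ on $H^1(K(-1))$ is $X_i^{\mathsf T}$. For every sheaf $F$ of positive rank, Riemann–Roch gives

$$\chi(F\otimes K)=\operatorname{rk}(F)\operatorname{rk}(K)\bigl(Q_s(\mu(F))-\Delta(F)\bigr).\tag{4.4}$$

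### 4.2. The rank of a semistable net

**Theorem 4.1.** *Let $M$ be a semistable net and $\rho:=\rho(M)$. If $v/u\ge2$, then $\rho=u$. If $s=v/u\in[1,2)$, then*

$$\rho\ge\frac{\nu(s)u+v}{\nu(s)+2}.\tag{4.5}$$

*Proof.* To treat both cases, let $s\in[1,2)$ be any rational number with $s\le v/u$. By Lemma 2.1, there are $m,n$ with $n/m=s$ and $2m-n\ge2$ such that $L_M(\mathcal T)$ is injective for generic $\mathcal T$. Let $K$ be as in (4.3). The transposed net gives an exact sequence

$$0\to N\to\mathcal O(-1)^v\to\mathcal O^u\to G\to0.\tag{4.6}$$

Let $E$ be the image of the middle map. Then $\operatorname{rk}G=u-\rho$, $\operatorname{rk}N=v-\rho$, and $c_1(N)=c_1(G)-v$. After tensoring with $K$, the composite

$$H^1(K(-1))^v\to H^1(E\otimes K)\to H^1(K)^u\tag{4.7}$$

is $L_M(\mathcal T)^{\mathsf T}$, and hence is surjective.

*Step 1: $c_1(G)\ge\nu(s)(u-\rho)$.* The group $H^2(E\otimes K)$ is a quotient of $H^2(K(-1))^v=0$. Together with the surjectivity of (4.7), this gives $H^1(G\otimes K)=0$.

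Let $G_+\subseteq G$ consist of the torsion and the HN factors of slope at least $\nu(s)$, and let $G_-:=G/G_+$. The bundle $K^*(-3)$ is slope semistable, and its slope $\lambda-3$ is less than $\nu(s)$ by (4.1). By Serre duality,

$$H^2(G_+\otimes K)^*=\operatorname{Hom}(G_+,K^*(-3))=0.$$

Hence $H^1(G_-\otimes K)=0$, and so $\chi(G_-\otimes K)\ge0$.

On the other hand, $G_-$ is globally generated, so its stable factors have slopes in $[0,\nu(s))$. None is admissible. By (4.4), each contributes a negative amount to $\chi(G_-\otimes K)$. Thus $G_-=0$. Since torsion sheaves have $c_1\ge0$, Step 1 follows.

If $v/u\ge2$, we may let $s\to2$. Then $\nu(s)\to\infty$, so $\rho=u$. For the rest of the proof, let $s=v/u<2$. The composite (4.7) is now bijective.

*Step 2: $c_1(N)\le-2(v-\rho)$.* We have $H^0(E\otimes K)\subseteq H^0(K)^u=0$. Together with the injectivity of (4.7), this gives $H^1(N\otimes K)=0$.

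Let $N_+\subseteq N$ consist of the HN factors of slope greater than $-2$. By (4.3),

$$H^0((N/N_+)\otimes K)\subseteq H^0(N/N_+)\otimes Z=0.$$

Hence $H^1(N_+\otimes K)=0$, and so $\chi(N_+\otimes K)\ge0$. Since $N\subseteq\mathcal O(-1)^v$, the stable factors of $N_+$ have slopes in $(-2,-1]$, where $Q_s<0$. By (4.4), $N_+=0$. This proves Step 2.

The two steps give $\nu(s)(u-\rho)-v\le-2(v-\rho)$, which is (4.5). ∎

**Theorem 4.2.** *For $t\in[1,2)$,*

$$\Phi(t)\le\Psi(t)\le\frac{4-t}{3-t}.$$

*Consequently, (1.2) holds whenever $m\le n<2m$.*

*Proof.* The second inequality follows by inserting (4.1) into (4.2). For the first, we may assume that $t$ is rational, because $\Phi$ is continuous and $\Psi$ is nondecreasing.

Let $M$ be semistable of ratio $s$. If $s<1$, transposing $M$ does not decrease $\min\{ut,v\}$, so we may assume $s\ge1$. We apply Theorem 4.1 in three cases. If $s\le t$, then $v/\rho\le\varphi(s)$. If $t<s<2$, then

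$$\frac{ut}\rho\le t\left(1+\frac{2-s}{\nu(s)+s}\right)\le\varphi(t).$$

If $s\ge2$, then $ut/\rho=t\le\varphi(t)$. Thus $\Phi(t)\le\Psi(t)$, and Theorem 3.2 gives (1.2). ∎

## 5. Optimal flattenings

### 5.1. Explicit flattenings

Fix $d\ge1$. Let $U$ be the space of forms of degree $d$ in $\mathbf y=(y_1,y_2,y_3)$. Let $V$ be the space of divergence-free vector fields whose components are forms of degree $d-1$. Define a net by

$$M(\mathbf a)h:=\nabla h\times\mathbf a,$$

and let $L_d$ be its flattening. Then $L_1$ is (1.1). For $\mathbf a\ne0$, the kernel of $M(\mathbf a)$ is spanned by $(\mathbf a^{\mathsf T}\mathbf y)^d$. Therefore

$$u=\binom{d+2}2,\qquad v=d(d+2),\qquad\rho=u-1=\frac{d(d+3)}2.$$

**Theorem 5.1.** *The flattening $L_d$ reveals every rank*

$$r\le\min\left\{\frac{2(d+2)}{d+3}\,m,\ \ \frac{(d+1)(d+2)}{d(d+3)}\,n,\ \ 2m-2\right\}.\tag{5.1}$$

Closely related thresholds occur in the conjectured range of the decomposition algorithm of [21], which treats ranks $r\le n$.

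*Proof.* Let $\mathcal T=\sum_{j=1}^r\mathbf a_j\otimes\mathbf b_j\otimes\mathbf c_j$ with all $\mathbf a_j\ne0$. Let $A_j$ and $B_j$ be the row and column spaces of $M(\mathbf a_j)$. We need the spaces $A_j\otimes\mathbf c_j$ to be independent, and likewise the spaces $B_j\otimes\mathbf b_j$. Both conditions are open, so it suffices to satisfy each separately.

*Row spaces.* If $r\le n$, choose the $\mathbf c_j$ independent. Otherwise put $k:=r-n$ and take generic $\mathbf g_1,\dots,\mathbf g_r\in\mathbb C^k$. Choose the $\mathbf c_j$ so that their linear relations are exactly $\sum_j\ell(\mathbf g_j)\mathbf c_j=0$ for $\ell\in(\mathbb C^k)^*$. Then $\sum_j\xi_j\otimes\mathbf c_j=0$ holds exactly when $\xi_j=f(\mathbf g_j)$ for some linear map $f$.

Identify $U^*$ with $S_d$, so that $A_j$ consists of the forms vanishing at $\mathbf a_j$. A relation with $\xi_j\in A_j$ is then a form of bidegree $(d,1)$ that vanishes at the $r$ generic points $(\mathbf a_j,\mathbf g_j)$. The space of forms of this bidegree has dimension $uk$, and $uk\le r$ by the second bound in (5.1). Hence the relation is zero.

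*Column spaces.* We may assume $k:=r-m\ge1$. Choose the $\mathbf b_j$ in the same way from vectors $\mathbf g_j$ spanning $\mathbb C^k$. Every field in $B_j$ is orthogonal to $\mathbf a_j$. So a relation is a $3\times k$ matrix of forms of degree $d-1$, with divergence-free columns, that takes its values in

$$Y:=\{B\in\mathbb C^{3\times k}:\ \mathbf a_j^{\mathsf T}B\mathbf g_j=0\text{ for all }j\}.$$

If $r\ge3k$, then $Y=0$ for generic choices. Otherwise put $l:=3k-r\ge1$. The first and third bounds in (5.1) become

$$(d-1)k\ge(d+1)l,\qquad k\ge l+2.\tag{5.2}$$

In particular, $d\ge2$.

We can arrange for $Y$ to be a generic subspace of dimension $l$. Indeed, the Segre variety $\mathbb P^2\times\mathbb P^{k-1}$ has dimension greater than $l$. Its intersection with a generic linear space of codimension $l$ therefore spans that space [10, Proposition 18.10]. We take the $\mathbf a_j\otimes\mathbf g_j$ to be a basis chosen from the intersection. The $\mathbf g_j$ span $\mathbb C^k$, since a generic $Y$ of dimension $l\le k-2$ contains no rank one matrix.

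It remains to show that the divergence map $\mathbb C[\mathbf y]_{d-1}\otimes Y\to\mathbb C[\mathbf y]_{d-2}^k$ is injective. Its transpose is the map $S_{d-2}^k\to S_{d-1}^l$ given by a generic $l\times k$ matrix of linear forms. If $k\ge3l$, the columns span $S_1^l$ and the map is onto. This covers the cases $d=2$ and $l=1$.

If $d\ge3$ and $l\ge2$, we may delete columns until $k\le2l$, and (5.2) still holds. The kernel bundle $F$ of Lemma 2.4 then satisfies

$$\chi(F(d-2))=k\binom d2-l\binom{d+1}2\ge0.$$

By Theorem 2.3(b), $H^1(F(d-2))=0$. This is the required surjectivity. ∎

Since $L_d$ is defined over $\mathbb Q$, Theorem 5.1 also holds for generic real factors.

**Corollary 5.2.** *If $n/m=2d/(d+1)$ and $m\ge d+3$, then*

$$0\le R(m,n)-\left\lfloor m+\frac{m^2}{3m-n}\right\rfloor\le8,$$

*and the lower bound is achieved by $L_d$.*

*Proof.* The first two terms in (5.1) equal $m+m^2/(3m-n)$, and the third is no smaller. Now apply Theorems 5.1 and 4.2. ∎

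### 5.2. Flattenings from stable bundles

For other aspect ratios, we use the linear relations among the sections of a stable bundle.

**Proposition 5.3.** *Let $\mathcal T$, $K$, and $s=n/m$ be as in (4.3). Let $G$ be a generic stable bundle, possibly exceptional, of rank $g$ and slope $\mu\ge1$. Suppose that $G\otimes K$ has no cohomology. Then there is a net with $u=\chi(G)$, $v=su$, and $\rho\le u-g$ for which $L_M(\mathcal T)$ is invertible. Consequently,*

$$\Phi(s)\ge\frac{s(\mu+2)}{\mu+s}.$$

*Proof.* By (4.4), $u:=\chi(G)=g\lambda(\mu+2)$. Thus $\chi(G(-1))=u-g(\mu+1)>0$, and $H^1(G(-1))=0$ by Theorem 2.3(b). Stability gives $H^2(G(-2))=0$. Hence $G$ is Castelnuovo–Mumford regular. In particular, it is globally generated, $h^0(G)=u$, and the multiplication map $H^0(G)\otimes S_1\to H^0(G(1))$ is onto.

Let $U^*:=H^0(G)$, and let $V^*\subseteq U^*\otimes S_1$ be the kernel of multiplication. Since $h^0(G(1))=u+g(\mu+2)=(3-s)u$, we have $v=su$. The inclusion defines a net. The image of its transpose lies in the kernel of the surjection $U^*\otimes\mathcal O\to G$, so $\rho\le u-g$.

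Since $H^0(G\otimes K)=0$, the subspaces $U^*\otimes Z$ and $V^*\otimes\mathbb C^m$ of $U^*\otimes S_1\otimes\mathbb C^m$ meet only in zero. This says that the square matrix $L_M(\mathcal T)^{\mathsf T}$ is injective. So $M$ is semistable, and $\Phi(s)\ge su/(u-g)=s(\mu+2)/(\mu+s)$. ∎

For an exceptional slope $\alpha\ge1$, define

$$J_\alpha:=\{s\in[1,2):\ \Delta_\alpha<Q_s(\alpha)<1-\Delta_\alpha\}.$$

For $\alpha\ge2$, this is an interval with right endpoint

$$t_\alpha:=2-\frac{\alpha+2}{P(\alpha)-\Delta_\alpha}\in(1,2).$$

At $s=t_\alpha$ we have $\chi(E_\alpha\otimes K)=0$. Theorem 2.3(b) and Proposition 5.3 then give

$$\Phi(t_\alpha)\ge y_\alpha:=\frac{t_\alpha(\alpha+2)}{\alpha+t_\alpha}.\tag{5.3}$$

The proof of the next lemma also computes $\nu(s)$.

**Lemma 5.4.** *Let $s\in[1,2)$ be rational. Then the infimum $\nu(s)$ is attained. Moreover, either $\Phi(s)\ge\varphi(s)$, or $\nu(s)$ is an exceptional slope $\gamma$ with $s\in J_\gamma$.*

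*Proof.* If $s=1$, then $\mathcal O(1)$ attains $\nu=1$, and Proposition 5.3 applies to it. Let $s>1$. Then $\Delta(K)>1$, so Theorem 2.3(c) applies to $K$ with $Q=Q_s$. Let $\gamma\ge1$ and $\mu^+$ be as in that theorem. We have

$$Q(\gamma-w_\gamma)<\tfrac12<Q(\gamma+w_\gamma).$$

We first show that no admissible sheaf has slope $\beta\le\gamma-w_\gamma$. Such a slope would lie in $[2\lambda-1,\infty)$, where $Q'\ge3/2$. Hence $Q(\beta)<1/2$, and the sheaf would be $E_\beta$. But then $\beta+w_\beta\le\gamma-w_\gamma$, and (2.1) gives the contradiction

$$Q(\beta)<\tfrac12-\tfrac32w_\beta<\Delta_\beta.$$

The function $Q-\delta$ is affine on each half of $I_\gamma$. It is negative at the left endpoint and positive at the right endpoint. The only exceptional slope in $I_\gamma$ is $\gamma$, and an admissible nonexceptional sheaf requires $Q-\delta\ge0$. There are three cases.

1. If $Q(\gamma)\ge1-\Delta_\gamma$, the first zero of $Q-\delta$ lies in $(\gamma-w_\gamma,\gamma]$ and equals $\mu^+$.
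2. If $Q(\gamma)<\Delta_\gamma$, then $E_\gamma$ is not admissible. The first zero lies in $(\gamma,\gamma+w_\gamma)$ and equals $\mu^+$.
3. If $\Delta_\gamma\le Q(\gamma)<1-\Delta_\gamma$, then $E_\gamma$ is admissible and $Q-\delta<0$ on the left half. So $\nu(s)=\gamma$, and either $\mu^+=\gamma$ or $s\in J_\gamma$.

Unless $s\in J_\gamma$, the bundle $G$ of Theorem 2.3(c) is therefore an admissible sheaf of least slope, so $\nu(s)=\mu^+$. Proposition 5.3 then gives $\Phi(s)\ge\varphi(s)$. ∎

### 5.3. The optimal range

For a stable sheaf $F$ of slope $\mu\ge1$, put $\kappa(F):=(\mu+3)/2-\Delta/\mu$. Let $s$ be rational, and let $F$ be $s$-admissible of slope $\mu=\nu(s)$. Admissibility says that $\lambda(\mu+2)-1\le\mu\kappa(F)$. Hence

$$\varphi(s)=2-\frac{\mu}{\lambda(\mu+2)-1}\le2-\frac1{\kappa(F)}.\tag{5.4}$$

The same calculation gives $y_\alpha=2-1/\kappa(E_\alpha)$.

If $\mu<2$, stability gives $H^0(F(-2))=H^2(F(-2))=0$. Then $\Delta\ge P(\mu-2)$, that is, $\kappa(F)\le2$. Therefore

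$$\varphi(s)\le\frac32\quad\text{if }\nu(s)<2,\qquad\varphi(s)\le\frac{4s}{s+2}\quad\text{if }\nu(s)\ge2.\tag{5.5}$$

**Theorem 5.5.** *Let $\mathsf J$ be the union of the intervals $J_\alpha$ over all exceptional slopes $\alpha\ge2$. Then $\mathsf J$ has total length at most $5/12$, and $\Phi(t)=\Psi(t)$ for all $t\in[1,2)\setminus\mathsf J$.*

*Proof.* Let $t\notin\mathsf J$, and let $s\in[1,t]$ be rational. By Theorem 4.2, it suffices to show $\varphi(s)\le\Phi(t)$. By Lemma 5.4, we may assume $\nu(s)=\gamma$ and $s\in J_\gamma$. If $\gamma<2$, then $\varphi(s)\le3/2=\Phi(1)\le\Phi(t)$. If $\gamma\ge2$, then $t\ge t_\gamma$, since $t\notin J_\gamma$. So (5.3) gives $\varphi(s)\le y_\gamma\le\Phi(t)$.

The length of $J_\alpha$ is

$$\frac{(\alpha+2)r_\alpha^{-2}}{(P(\alpha)-\Delta_\alpha)(P(\alpha)-1+\Delta_\alpha)}\le\frac{4r_\alpha^{-2}}{\alpha(\alpha+1)(\alpha+3)}.$$

For an integer $d$, the intervals $I_\alpha$ with $d\le\alpha<d+1$ are disjoint and lie in an interval of length one. By (2.1), the corresponding numbers $r_\alpha^{-2}$ add up to at most $3/2$. The total length is thus at most

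$$\sum_{d\ge2}\frac6{d(d+1)(d+3)}=\frac5{12}.\qquad∎$$

**Corollary 5.6.**

*(a) $\Phi(t)=3/2$ for $1\le t\le6/5$.*

*(b) For every exceptional slope $\alpha\ge3$, there is $\epsilon>0$ such that $\Phi=y_\alpha$ on $[t_\alpha,t_\alpha+\epsilon]$. The heights $y_\alpha$ increase strictly with $\alpha$. In particular, between any two of these plateaus lies a third.*

*(c) For all $t\in[1,2)$, we have $\Phi_0(t)\le\Phi(t)\le\frac{40}{39}\Phi_0(t)$, where*

$$\Phi_0(t):=\max_{d\ge1}\min\left\{\frac{2(d+2)}{d+3},\ \frac{(d+1)(d+2)}{d(d+3)}\,t\right\}.$$

*Proof.* (a) This follows from (5.5), Theorem 4.2, and $\Phi(1)=3/2$.

(b) Put $\omega(\mu):=(\mu+3)/2-1/(2\mu)$. Then $\omega'>1/2$ and $\omega(\alpha)<\kappa(E_\alpha)$. Choose $\eta\in(0,w_\alpha)$ with $\omega(\alpha+\eta)<\kappa(E_\alpha)$. We claim that every stable $F\ne E_\alpha$ with slope in $[1,\alpha+\eta)$ has $\kappa(F)<\kappa(E_\alpha)$.

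If $F$ is not exceptional, then $\kappa(F)\le\omega(\mu(F))$. If $F=E_\beta$ with $3\le\beta<\alpha$, then (2.1) gives

$$\kappa(E_\beta)=\omega(\beta)+\frac1{2\beta r_\beta^2}<\omega(\beta)+\frac{w_\beta}2<\omega(\alpha).$$

If $F=E_\beta$ with $\beta<3$, then $\kappa(F)<3=\kappa(\mathcal O(3))\le\kappa(E_\alpha)$. This proves the claim, and also the monotonicity of $y_\alpha$.

By (5.4), $\varphi(s)\le y_\alpha$ for every rational $s$ with $\nu(s)<\alpha+\eta$. For the other rational $s$,

$$\varphi(s)\le\frac{s(\alpha+\eta+2)}{\alpha+\eta+s}.$$

The right side increases with $s$ and is less than $y_\alpha$ at $s=t_\alpha$. Hence $\Psi(t_\alpha+\epsilon)\le y_\alpha$ for small $\epsilon$, and (5.3) finishes the proof.

(c) The lower bound follows from Theorems 5.1 and 3.3. Consider $t$ between $2d/(d+1)$ and $2(d+1)/(d+2)$. There

$$\Phi_0(t)\ge\max\left\{\frac{2(d+2)}{d+3},\ \frac{(d+2)(d+3)}{(d+1)(d+4)}\,t\right\}.$$

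By the monotonicity of $\Phi(t)$ and $\Phi(t)/t$, the ratio of $\Phi$ to this maximum is largest where the two terms agree. This happens at $t=2(d+1)(d+4)/(d+3)^2$. For $d=1$, (5.5) gives $\Phi(5/4)\le20/13$, so the ratio is at most $40/39$. For $d\ge2$, Theorem 4.2 bounds it by

$$1+\frac4{d^3+10d^2+35d+38}\le\frac{40}{39}.\qquad∎$$

## 6. Examples

Table 1 evaluates Corollary 5.2 for some common image sizes. The column "classical" is $\max\{n,3m/2\}$, the limit of (1.1) and the mode flattenings.

**Table 1.** *Ranks revealed for $3\times m\times n$ tensors.*

| $m\times n$ | $d$ | Classical | Revealed by $L_d$ | Upper bound on $R$ | Generic rank at least |
|---|---|---|---|---|---|
| 480 × 640 | 2 | 720 | 768 | 776 | 823 |
| 720 × 1080 | 3 | 1080 | 1200 | 1208 | 1296 |
| 1200 × 1920 | 4 | 1920 | 2057 | 2065 | 2215 |
| 1080 × 1920 | 8 | 1920 | 1963 | 1971 | 2073 |

Bundles of higher rank can do better than every $L_d$. The exceptional bundle $E_{5/2}$ has rank 2 and gives a net with $u=15$, $v=21$, and $\rho\le13$. Thus $\Phi(7/5)\ge21/13$, whereas $\Phi_0(7/5)=8/5$.

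For $3\times5\times7$ tensors, this net gives a $105\times105$ flattening. It is generically invertible by Proposition 5.3, and its rank on $\sigma_8$ is at most 104. Its determinant is therefore a nonzero equation of degree 105 for $\sigma_8$. This agrees with the degree found numerically for that hypersurface in [11].

## 7. Conclusions

For $m\le n<2m$, we bounded the ranks that any linear flattening can reveal for $3\times m\times n$ tensors. The bound is sharp up to the additive constant 8 when $n/m=2d/(d+1)$ and $m\ge d+3$. The flattening used in [12] is asymptotically optimal for aspect ratios up to $6/5$, and is asymptotically beaten by $L_2$ for ratios above $5/4$.

Several questions remain open. Inside the intervals $J_\alpha$, the first of which is $(6/5,4/3)$, we know $\Phi$ only up to the factor $40/39$. We have not optimized the constant 8, and sections 4 and 5 are specific to three slices. Finally, our results concern the rank of the flattening only. Whether $L_d$ also improves the completion of rectangular images is not addressed here.

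## References

[1] I. Coskun, J. Huizenga, and J. Kopper, *The cohomology of general tensor products of vector bundles on $\mathbb P^2$*, Selecta Math., 27 (2021); arXiv:2008.10695.

[2] I. Coskun, J. Huizenga, and M. Woolf, *The effective cone of the moduli space of sheaves on the plane*, J. Eur. Math. Soc., 19 (2017), pp. 1421–1467; arXiv:1401.1613.

[3] H. Derksen and V. Makam, *On non-commutative rank and tensor rank*, Linear Multilinear Algebra, 66 (2018), pp. 1069–1084.

[4] J.-M. Drézet and J. Le Potier, *Fibrés stables et fibrés exceptionnels sur $\mathbb P_2$*, Ann. Sci. École Norm. Sup., 18 (1985), pp. 193–243.

[5] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, *Barriers for rank methods in arithmetic complexity*, in Proceedings of ITCS, 2018; arXiv:1710.09502.

[6] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

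[7] M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Sém. Lothar. Combin., 52 (2004), B52f.

[8] A. Garg, V. Makam, R. Oliveira, and A. Wigderson, *More barriers for rank methods, via a "numeric to symbolic" transfer*, in Proceedings of FOCS, 2019.

[9] L. Göttsche and A. Hirschowitz, *Weak Brill–Noether for vector bundles on the projective plane*, in Algebraic Geometry, Dekker, New York, 1998, pp. 63–74.

[10] J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.

[11] J. D. Hauenstein, C. Ikenmeyer, and J. M. Landsberg, *Equations for lower bounds on border rank*, Exp. Math., 22 (2013), pp. 372–383.

[12] T. He, S. Hu, and Z.-H. Huang, *A low-rank tensor completion method via Strassen–Ottaviani flattening*, SIAM J. Imaging Sci., 17 (2024), pp. 2242–2276.

[13] P. K. Kothari, A. Moitra, and A. S. Wein, *Overcomplete Tensor Decomposition via Koszul–Young Flattenings*, arXiv:2411.14344, 2024.

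[14] J. M. Landsberg, *Tensors: Geometry and Applications*, American Mathematical Society, Providence, RI, 2012.

[15] J. M. Landsberg and G. Ottaviani, *Equations for secant varieties of Veronese and other varieties*, Ann. Mat. Pura Appl., 192 (2013), pp. 569–606.

[16] J. Le Potier, *Lectures on Vector Bundles*, Cambridge University Press, Cambridge, 1997.

[17] B. Lovitz, *Explicit Tensors beyond the Linear Flattening Barrier*, preprint, arXiv:2610.08504, 2026.

[18] G. Ottaviani, *Symplectic bundles on the plane, secant varieties and Lüroth quartics revisited*, Quad. Mat., 21 (2007), pp. 315–352.

[19] M. Reineke, *The Harder–Narasimhan system in quantum groups and cohomology of quiver moduli*, Invent. Math., 152 (2003), pp. 349–368.

[20] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl., 52 (1983), pp. 645–685.

[21] S. Telen and N. Vannieuwenhoven, *A normal form algorithm for tensor rank decomposition*, ACM Trans. Math. Software, 48 (2022).
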